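# A short geometric proof of global convergence for the MCLS, MCHS and MCPRP conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehamdia and Chaib proved that three nonlinear conjugate gradient methods, named MCLS, MCHS and MCPRP, generate descent directions and satisfy $\liminf\|g_k\|=0$ under the strong Wolfe line search. We give a short, self-contained proof of these results. For MCHS and MCPRP, one observation about the distance from a point to a line replaces the usual growth estimates for the search directions. We assume only that the objective is continuously differentiable and bounded below, with a Lipschitz gradient on the initial level set. The proof covers all Wolfe parameters $0<\delta<\sigma<1$, and so removes the restriction $\sigma<1/2$ from the MCPRP theorem.

2020 *Mathematics Subject Classification.* Primary 90C30; Secondary 65K05.

*Keywords.* Conjugate gradient method, Strong Wolfe line search, Sufficient descent, Global convergence.

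## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a standard choice for large instances of the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is continuously differentiable and need not be convex. With $g_k=\nabla f(x_k)$, they take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0.\tag{1.2}$$

Fix $0<\delta<\sigma<1$. A step $\alpha_k>0$ satisfies the strong Wolfe conditions if

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{1.3}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{1.4}$$

Two classical coefficients are those of Fletcher and Reeves [6] and of Dai and Yuan [3],

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)},$$

where the norm is Euclidean.

Zoutendijk [12] proved convergence of the FR method with exact line searches. Al-Baali [1] treated strong Wolfe steps with $\sigma<1/2$, and Gilbert and Nocedal [7] extended his result to $|\beta_k|\le\beta_k^{FR}$. Dai and Yuan proved convergence for $\beta_k^{DY}$ in [3], and for a range containing $0\le\beta_k\le\beta_k^{DY}$ in [4]. In [5] they treated the FR and DY methods together by writing $\beta_k$ as a quotient of consecutive weights. Lucambio Pérez and Prudente [8, Theorem 4.3] recently gave a criterion with such weights for vector optimization.

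Mehamdia and Chaib [9] introduced the MCLS, MCHS and MCPRP methods. They proved descent and global convergence when the initial level set is bounded and the gradient is Lipschitz near it, with $\sigma<1/2$ for MCPRP. Their MCLS proof uses a theorem of Dai et al. [2]. Their other two proofs follow [3] and [1, 7]: they expand $\|d_{k+1}\|^2$, control the cross term, solve a recurrence, and compare with the harmonic series.

Our aim is a simpler proof of these theorems. It rests on the inequality

$$\|d_{k+1}\|\sin\varphi_{k+1}\le|\beta_k|\,\|d_k\|,$$

where $\varphi_k$ is the angle between $d_k$ and $-g_k$. Multiplying these inequalities gives $\sum\cos^2\varphi_k=\infty$ for both MCHS and MCPRP, and convergence follows. The underlying triangle appears in Powell's study [11] of the FR method with exact line searches, and the weights we use come from [5]. What we contribute is the short multiplicative argument, together with descent proofs that need no sign cases.

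Section 2 recalls the methods and proves descent. Section 3 proves convergence and compares the argument with earlier ones, and Section 4 concludes. Each of our six theorems contains the theorem with the same number in [9].

## 2. Motivation and the three formulas

The coefficients of [9] share a numerator, and only crude bounds on it are needed. Put

$$p_k=-g_k^Td_k,\qquad q_k=g_{k+1}^Td_k,\qquad \omega_k=\frac{|q_k|}{p_k},\qquad N_k=\|g_{k+1}\|^2-\frac{|q_k|\,|g_{k+1}^Tg_k|}{\|g_k\|\,\|d_k\|}.$$

For fixed $\varsigma>0$ and $\mu\ge1$, the coefficients are

$$\beta_k^{MCLS}=\frac{N_k}{p_k+\varsigma\|g_{k+1}\|\|d_k\|},\qquad
\beta_k^{MCHS}=\frac{\tau_kN_k}{p_k+q_k},\qquad
\beta_k^{MCPRP}=\frac{(1-\omega_k)N_k}{\rho_k\|g_k\|^2},\tag{2.1}$$

where

$$\tau_k=\begin{cases}\omega_k&\text{if }q_k>0,\\ 1&\text{otherwise,}\end{cases}\qquad
\rho_k=1-\min\left\{0,\frac{\mu\,q_k\,g_{k+1}^Tg_k}{\|g_{k+1}\|^2\|g_k\|\|d_k\|}\right\}.$$

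### 2.1. Algorithms

Each algorithm starts from any $x_0\in\mathbb R^n$ and runs (1.2) with its coefficient from (2.1) and with steps satisfying (1.3) and (1.4). We allow any $0<\delta<\sigma<1$ in all three.

If some $g_k$ vanishes, the algorithm stops at a stationary point. We therefore assume throughout that $g_k\ne0$ for all $k$. With a positive stopping tolerance, as in the implementation of [9], the theorems of Section 3 give finite termination.

### 2.2. The descent direction

By (1.2),

$$p_0=\|g_0\|^2,\qquad p_{k+1}=\|g_{k+1}\|^2-\beta_kq_k.\tag{2.2}$$

Whenever $p_k>0$, we have $d_k\neq0$, and (1.4), the Cauchy–Schwarz inequality and the definitions give

$$\omega_k\le\sigma<1,\qquad 0\le N_k\le\|g_{k+1}\|^2,\qquad 0<\tau_k\le1\le\rho_k.\tag{2.3}$$

The denominators in (2.1) are then positive, and $\beta_k\ge0$.

The three bounds on $p_k$ below are proved by induction. Each holds at $k=0$ and implies $p_k>0$, so we give only the induction step, in which (2.3) is available.

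**Theorem 2.1.** *The MCLS method satisfies $p_k\ge(1-\sigma)\|g_k\|^2$ for all $k$.*

**Proof.** We have $\beta_kq_k\le\sigma\beta_kp_k\le\sigma\|g_{k+1}\|^2$. Apply (2.2). □

**Theorem 2.2.** *The MCHS method satisfies, for all $k$,*

$$p_k\ge\frac{\|g_k\|^2}{1+\sigma},\qquad 0\le\beta_k\le\frac{p_{k+1}}{p_k}.$$

**Proof.** We have $\beta_k(p_k+q_k)\le\|g_{k+1}\|^2$, which by (2.2) says that $\beta_kp_k\le p_{k+1}$. Hence

$$\|g_{k+1}\|^2=p_{k+1}+\beta_kq_k\le p_{k+1}+\sigma\beta_kp_k\le(1+\sigma)p_{k+1}.\qquad\square$$

For MCPRP we use Al-Baali's induction [1]. Keeping the factor $1-\omega_k$, which is discarded in the proof in [9], makes it work for every $\sigma<1$.

**Theorem 2.3.** *Let $m=\min\{\sigma,1/4\}$. The MCPRP method satisfies, for all $k$,*

$$\left|\frac{p_k}{\|g_k\|^2}-1\right|\le\frac m{1-m}\le\frac13,\qquad 0\le\beta_k\le\frac{\|g_{k+1}\|^2}{\|g_k\|^2}.$$

**Proof.** By (2.3), $0\le\beta_k\le(1-\omega_k)\|g_{k+1}\|^2/\|g_k\|^2$ and $\omega_k(1-\omega_k)\le m$. The induction hypothesis gives $p_k/\|g_k\|^2\le1/(1-m)$. Thus (2.2) yields

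$$\left|\frac{p_{k+1}}{\|g_{k+1}\|^2}-1\right|=\frac{\beta_k\omega_kp_k}{\|g_{k+1}\|^2}\le\omega_k(1-\omega_k)\frac{p_k}{\|g_k\|^2}\le\frac m{1-m}.\qquad\square$$

The two-sided estimate of [9, Theorem 2.3] reads $\bigl|p_k/\|g_k\|^2-1\bigr|\le\sigma/(1-\sigma)$. It follows because $m\le\sigma$.

## 3. Convergence analysis

Let $S=\{x\in\mathbb R^n:f(x)\le f(x_0)\}$.

**Assumption 3.1.** The function $f$ is bounded below on $S$.

**Assumption 3.2.** There is $L>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in S$.

Both follow from the assumptions of [9], where $S$ is bounded, hence compact, and the gradient is Lipschitz on a neighborhood of $S$. The algorithms are well defined, since a strong Wolfe step exists along any descent direction of a continuously differentiable function that is bounded below [10, Lemma 3.1].

When $p_k>0$, the angle $\varphi_k\in[0,\pi/2)$ between $d_k$ and $-g_k$ satisfies

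$$\|g_k\|\cos\varphi_k=\frac{p_k}{\|d_k\|}.$$

The first lemma is Zoutendijk's condition [12], included with its standard proof.

**Lemma 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let (1.2)–(1.4) hold with $p_k>0$ for all $k$. Then*

$$\sum_{k\ge0}\|g_k\|^2\cos^2\varphi_k=\sum_{k\ge0}\frac{p_k^2}{\|d_k\|^2}<\infty.\tag{3.1}$$

**Proof.** By (1.3), all iterates lie in $S$. By (1.4) and Assumption 3.2,

$$(1-\sigma)p_k\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2.$$

Therefore

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_kp_k\ge\frac{\delta(1-\sigma)}L\,\frac{p_k^2}{\|d_k\|^2}.$$

Sum over $k$ and use Assumption 3.1. □

For MCLS, the triangle inequality used in [9] already keeps $\cos\varphi_k$ away from zero, so the theorem of [2] is not needed.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, the MCLS method satisfies $\sum\|g_k\|^2<\infty$. In particular, $\|g_k\|\to0$.*

**Proof.** By (2.1) and (2.3), $\beta_k\|d_k\|\le\|g_{k+1}\|/\varsigma$. Hence $\|d_k\|\le(1+1/\varsigma)\|g_k\|$ for all $k$. Theorem 2.1 now gives $\cos\varphi_k\ge(1-\sigma)/(1+1/\varsigma)$, and (3.1) finishes the proof. □

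The next lemma handles the other two methods together.

**Lemma 3.2.** *In the setting of Lemma 3.1, suppose that there are numbers $w_k>0$ and $c>0$ such that*

$$|\beta_k|\le\frac{w_{k+1}}{w_k}\quad\text{and}\quad p_k\ge cw_k\qquad\text{for all }k.$$

*Then $\sum\cos^2\varphi_k=\infty$ and $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** The distance from $d_{k+1}$ to the line $\mathbb Rg_{k+1}$ is at most its distance to the point $-g_{k+1}$. That is,

$$\|d_{k+1}\|\sin\varphi_{k+1}\le\|d_{k+1}+g_{k+1}\|=|\beta_k|\,\|d_k\|.\tag{3.2}$$

So the positive numbers $v_k=w_k/\|d_k\|$ satisfy $v_{k+1}\ge v_k\sin\varphi_{k+1}$. They tend to zero by (3.1), because $cv_k\le p_k/\|d_k\|$.

If $\sum\cos^2\varphi_k$ were finite, we could choose $K$ with $\sum_{j>K}\cos^2\varphi_j\le1/2$. For every $k>K$ we would then have

$$\frac{v_k^2}{v_K^2}\ge\prod_{j=K+1}^k(1-\cos^2\varphi_j)\ge1-\sum_{j=K+1}^k\cos^2\varphi_j\ge\frac12,$$

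contrary to $v_k\to0$. Thus $\sum\cos^2\varphi_k=\infty$, and (3.1) forces $\liminf\|g_k\|=0$. □

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, the MCHS method satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** By Theorem 2.2, Lemma 3.2 applies with $w_k=p_k$ and $c=1$. □

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, the MCPRP method satisfies $\liminf_{k\to\infty}\|g_k\|=0$, for any $0<\delta<\sigma<1$.*

**Proof.** By Theorem 2.3, Lemma 3.2 applies with $w_k=\|g_k\|^2$ and $c=2/3$. □

**Remark 3.1 (comparison with earlier proofs).** The shortest earlier route that we know is to observe that $0\le\beta_k^{MCHS}\le\beta_k^{DY}$ and $0\le\beta_k^{MCPRP}\le\beta_k^{FR}$, and then to run the proofs of [3, 4] and, for $\sigma<1/2$, of [1, 7]. This takes two expansions of $\|d_{k+1}\|^2$. In one the cross term is removed by completing a square, and in the other it is estimated using (1.4) and an upper bound on $p_k/\|g_k\|^2$. Each expansion leaves a recurrence with an additive gradient term. That term must be bounded and summed to obtain linear growth before the harmonic series can be used.

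The square of (3.2) is equivalent to the completed-square inequality of [3]. Read as a statement about a sine, however, it has no additive term and can simply be multiplied. This removes the expansions, the cross-term estimate, the growth bound and the harmonic series, and one argument serves both methods.

**Remark 3.2 (related criteria).** Criteria like Lemma 3.2 go back to [5], so its interest lies in the proof. For scalar objectives it contains the criterion of [8, Theorem 4.3] for strong Wolfe steps, without the hypotheses $\beta_k\ge0$ and $w_k\ge a\|g_k\|^2$, $a>0$, made there. The proof in [8] also uses a convergent product, to absorb an error term, and then proceeds through linear growth and the harmonic series. It covers vector objectives, which we do not consider.

## 4. Conclusion

The descent and convergence theorems of [9] follow from the identity (2.2), the standard Wolfe decrease estimate and the distance inequality (3.2). No external convergence theorem is used. For objectives that are bounded below and have a Lipschitz gradient on the initial level set, all three methods satisfy $\liminf\|g_k\|=0$ under the strong Wolfe conditions with any $0<\delta<\sigma<1$. For MCLS the whole gradient sequence tends to zero.
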